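\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rc}{\mathcal R_{\rm c}}
\newcommand{\Rs}{\mathcal R_{\rm s}}
\newcommand{\Reg}{\mathrm{Reg}_T^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Near-Minimax Dynamic Regret for Online Composite Optimization with Arbitrarily Varying, Announced Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online composite optimization in which the regularizer is an arbitrary closed convex function announced before each action. The loss is an unknown Lipschitz convex function on a bounded domain, observed through one bounded unbiased subgradient per round. Neither part need be smooth. Bounds based on path variation become linear in the horizon $T$ once the regularizer moves the minimizer by a constant per round. It is shown that sublinear dynamic regret requires no restriction on this movement. For a fixed loss in a fixed dimension $n$, the minimax expected dynamic regret is $T^{(n+1)/(n+3)}$ in the convex case and $T^{n/(n+2)}$ in the strongly convex case, up to a logarithmic factor. More generally, for loss sequences fixed in advance, the minimax rate is determined up to a logarithmic factor for every pair of budgets on the path variation of the minimizers and on the variation of the loss alone. One algorithm attains these rates without knowing the budgets or the curvature, using polynomially many proximal steps for fixed $n$. If the domain is a product and the regularizers act on a factor of dimension $k<n$, the bounds depend on $k$ and not on $n$. The main tool is a weighted covering bound for the conjugate of the loss.
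\end{abstract}

\section{Introduction}\label{s1}
Composite optimization separates an objective into a loss, which is accessed through subgradients, and a regularizer, which is known explicitly. In the online problem a learner picks $x_t$ and pays $F_t(x_t)=f_t(x_t)+r_t(x_t)$. For a fixed regularizer, the benefit of the separation is well understood: the leading term of the static regret depends only on the subgradients of the loss \cite{comid}.

Hou, Li and Shi \cite{hou} study the \emph{dynamic regret} when both parts are nonsmooth and both vary with time. Their motivating regularizers are reweighted $\ell_1$ norms and indicators of changing capacity constraints. Guarantees for dynamic regret are usually expressed through one of the following measures.

\subsubsection{The path variation}
For comparators $u_t$, let
\[
D(T):=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad D_\beta(T):=\sum_{t=2}^Tt^\beta\|u_t-u_{t-1}\|,\quad 0\le\beta<1.
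\]
The first is due to \cite{zink} and the second is used in \cite{zhao,hou}. The optimal rate for convex losses is $\sqrt{T(1+D(T))}$ \cite{ader}. For strongly convex losses it is $1+T^{1/3}D(T)^{2/3}$ up to logarithms \cite{bw21,bw22}, and the dependence on the dimension was recently removed \cite{wang26}.

\subsubsection{The function variation}
With $V_F:=\sum_{t\ge2}\sup_x|F_t(x)-F_{t-1}(x)|\ge1$ and noisy gradients, the optimal rates are $T^{2/3}V_F^{1/3}$ for convex objectives and $\sqrt{TV_F}$ for smooth, strongly convex ones \cite{bgz}.

Both measures charge the learner for changes in the part of the objective that it knows. If a weight or a capacity fluctuates in every round, all of these bounds can be linear in $T$, even when the unknown loss never changes. The question addressed here is what a time-varying regularizer really costs. The answer is that the cost of an announced regularizer saturates. The path bounds are sharp up to an explicit threshold, and further movement is free. Table~\ref{tab} summarizes the rates.

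\begin{table}[h]
\centering
\caption{Dynamic regret up to logarithms. Here $P$ bounds $D(T)$, $V$ bounds the variation of $f_t$ alone, and $n$ is fixed. The last two rows have matching lower bounds under noisy subgradients.}\label{tab}
\begin{tabular}{cccc}
\toprule
Reference&Loss&Regularizer&Dynamic regret\\
\midrule
\cite{ader}&convex&none&$\sqrt{T(1+P)}$\\
\cite{wang26}&strongly convex&none&$1+T^{1/3}P^{2/3}$\\
\cite{hou}&convex&Lipschitz, revealed afterwards&$\sqrt{T+T^{1-\beta}D_\beta(T)}$\\
This work&convex&arbitrary, announced&$\min\{\sqrt{T(1+P)},\ T^{\frac{n+1}{n+3}}+V^{\frac2{n+5}}T^{\frac{n+3}{n+5}}\}$\\
This work&strongly convex&arbitrary, announced&$1+\min\{T^{1/3}P^{2/3},\ T^{\frac n{n+2}}+V^{\frac2{n+4}}T^{\frac{n+2}{n+4}}\}$\\
\bottomrule
\end{tabular}
\end{table}

The closest model is that of Simonetto et al.\ \cite{sim}, who optimize a known time-varying function plus an unknown fixed one. They use noisy function values and a Gaussian process prior with smooth sample paths. One may also regard $r_t$ as a context, as in \cite{hm}, but these contexts form an infinite-dimensional set, and the minimizer can depend on them discontinuously. Running an experts algorithm over a Bronshtein net \cite{bron} of candidate convex losses leads to the larger exponent $(n+2)/(n+4)$ and requires exponentially many experts. The exponents $(n+1)/(n+3)$ and $n/(n+2)$ also occur in upper bounds for a different problem, swap regret with linear losses and with smooth, strongly convex losses \cite{fish}. There they come from discretizing a known action set. Here the object to be discretized is unknown and nonsmooth.

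Several ingredients are borrowed. The algorithm uses sleeping experts and a fixed point, as in \cite{bm,kf}, the quadratic surrogates of \cite{metagrad,maler}, and a constraint penalty in the spirit of \cite{co}. The path-dependent upper bounds use the unbiased random comparators of \cite{wang26}. The covering is built from Macbeath regions \cite{elr,bl}, and counting such regions by polarity appears in \cite{aafm}.

The contributions are:
(a) an algorithm whose dynamic regret is sublinear under arbitrary announced regularizers whenever the loss varies by $\mathcal O(T^\alpha)$ with $\alpha<1$;
(b) a weighted covering bound, which yields the sharp convex exponent;
(c) lower bounds that match up to a logarithm for all budgets under noisy subgradients, together with the rates for a fixed loss and an exact oracle in high dimension and in each fixed dimension $n\ge3$.

Section~\ref{s2} gives the model, and Section~\ref{s3} presents the algorithm and the theorems. Section~\ref{s4} evaluates the rates in two examples, and Section~\ref{s5} concludes. Proofs are in the appendices.

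\textit{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, $\B^k$ is the unit ball of $\R^k$, $\Pi$ is Euclidean projection, and $(a)_+=\max\{a,0\}$. Fix $1\le k\le n$ and $T\ge3$. For $x\in\R^n$ write $x=(x',x'')$ with $x'\in\R^k$. The positive constants $c,C$ may change from line to line. They depend only on $k$ and, in strongly convex upper bounds, on $\mu$. The symbol $\tilde{\mathcal O}$ hides such constants and powers of $\log T$.

\section{Problem Formulation}\label{s2}
Unknown losses $f_1,\dots,f_T$ on a known set $\X\subset\R^n$ are fixed in advance. In round $t$, an adversary announces a regularizer $r_t$, which may depend on the whole past. The learner then chooses $x_t\in\X$, pays $F_t(x_t)$, where
\[
F_t(x):=f_t(x)+r_t(x'),
\]
and receives a possibly noisy subgradient $g_t$ of $f_t$ at $x_t$. The case $k=n$ allows the regularizer to act on all coordinates. The dynamic regret is
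\[
\Reg:=\sum_{t=1}^T\Big(F_t(x_t)-\min_{x\in\X}F_t(x)\Big),
\]
which dominates the regret against every comparator sequence.

Let $\Hc_t$ be the history up to and including the choice of $x_t$. A sequence $u_t$ is \emph{predictable} if each $u_t$ is $\Hc_t$-measurable. For $P\in[0,2T]$ and $V\ge0$, an instance \emph{has budgets $(P,V)$} if
\[
\sum_{t=2}^T\sup_{x\in\X}|f_t(x)-f_{t-1}(x)|\le V
\]
and some predictable sequence of minimizers of $F_t$ has $D(T)\le P$ almost surely. The domain will lie in $\B^n$, so $P=2T$ leaves the movement unrestricted.

In \cite{hou} the regularizer is revealed after the action. Some advance knowledge is necessary for the present purpose: if $f_t=0$ on $[-1,1]$ and $r_t(x)=\pm x$ has a hidden random sign, every learner has expected regret $T$. Announcement is natural in both examples of \cite{hou}.

\subsubsection{Reweighted $\ell_1$ norms}
The weights in $r_t(x)=\rho\sum_i\omega_i^t|x_i|$ are computed from $x_{t-1}$, so they are known before $x_t$ is chosen.

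\subsubsection{Time-varying constraints}
If $r_t$ is the indicator of a changing feasible set, the learner needs to know the set in order to guarantee a finite cost.

\section{Main Results}\label{s3}
The following assumptions are used. Other bounds on the domain and the subgradients reduce to these by scaling.

\begin{assumption}\label{a1}
$\X=\X'\times\X''\subset\B^n$ is nonempty, compact and convex, with $\X'\subset\R^k$. Each $r_t:\X'\to\R\cup\{+\infty\}$ is proper, closed and convex.
\end{assumption}
The product structure is no restriction when $k=n$.
\begin{assumption}\label{a2}
Each $f_t$ is convex and $1$-Lipschitz on $\X$. Moreover, $\|g_t\|\le1$ and $\E[g_t\mid\Hc_t]\in\partial f_t(x_t)$.
\end{assumption}
\begin{assumption}\label{a3}
Each $f_t$ is $\mu$-strongly convex, where $0<\mu\le1$.
\end{assumption}

The algorithm summarizes the regularizer by a \emph{price} $p\in\R^k$. For a loss $f$, define
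\begin{equation}\label{gap}
\psi(p):=\max_{x\in\X}\{\ip p{x'}-f(x)\},\qquad \Gamma(x,p):=f(x)-\ip p{x'}+\psi(p)\ge0.
\end{equation}
If $x'$ minimizes $r_t+\ip p\cdot$, then the suboptimality of $x$ for $f+r_t$ is at most $\Gamma(x,p)$, a quantity that does not involve $r_t$. It therefore suffices to learn a good response to each price, and to choose a price at which this response agrees with that of the regularizer.

Responses are learned on soft ellipsoids of prices. Put $\kappa=144\sqrt k\,T$. Fix a $\frac1{24}$-net of $\{A\in\R^{k\times k}:\|A\|\le\kappa\}$ that contains $0$, and a $\frac1{4\kappa}$-net of $3\B^k$. Both nets are subsets of the sets they cover, of sizes at most $(CT)^{k^2}$ and $(CT)^k$. Each pair $(A,o)$ of net points defines a \emph{window}
\[
a(p):=\min\{1,(2-\|A(p-o)\|)_+\}.
\]
An \emph{expert} $i$ consists of a window $a_i$, a starting time $\tau_i\in\{1,\dots,T\}$ and a rate $\eta_i\in\{2^{-j}/64:0\le j\le\lceil\log_2T\rceil\}$. Let $N$ be the number of experts, so that $\log N\le C\log T$. Expert $i$ holds a weight $w_i$, a point $v_i$ and a counter $S_i$. With their values at the start of round $t$, set
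\begin{equation}\label{phi}
\phi_t(p):=\frac{\sum_{i:\tau_i\le t}w_i\eta_ia_i(p)v_i}{\sum_{i:\tau_i\le t}w_i\eta_ia_i(p)}.
\end{equation}
Write $\prox_{r}(z):=\arg\min_{u\in\X'}\{r(u)+\frac12\|u-z\|^2\}$.

\begin{algorithm}[h]
\caption{Price-Matching Gradient (PMG)}
\begin{algorithmic}[1]
\STATE Set $w_i=1$, $v_i=0$, $S_i=1$ for all $i$.
\FOR{$t=1,\dots,T$}
\STATE Receive $r_t$. Find $z$ such that $x_t'=\prox_{r_t}(z)$, $p_t=x_t'-z$ and $y_t=\phi_t(p_t)$ satisfy
\begin{equation}\label{match}
\|p_t\|\le3,\qquad \ip{p_t}{x_t'-y_t'}\ge2\|x_t'-y_t'\|-1/T.
\end{equation}
\STATE Set $x_t''=\Pi_{\X''}(y_t'')$ and $\hat p_t=\big(p_t,\,2(x_t''-y_t'')/\|x_t''-y_t''\|\big)$, with $0/0=0$.
\STATE Play $x_t$, receive $g_t$, and set $s_t=g_t-\hat p_t$.
\STATE For each $i$ with $\tau_i\le t$, put $\alpha=a_i(p_t)$ and update, in this order,
\begin{gather*}
w_i\leftarrow w_i\big(1+\eta_i\alpha\ip{s_t}{y_t-v_i}\big),\qquad S_i\leftarrow S_i+\alpha,\\
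v_i\leftarrow\Pi_{2\B^n}\Big(v_i-\frac{\alpha}{50\eta_iS_i}\big(s_t+50\eta_i(v_i-y_t)\big)\Big).
\end{gather*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

PMG uses neither function values nor the parameters $P,V,\mu$.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, PMG is well defined. For fixed $k$, a round takes $\mathrm{poly}(T)$ proximal steps, $n\cdot\mathrm{poly}(T)$ arithmetic operations and one projection onto $\X''$.
\end{lemma}
\begin{proof}See Appendix \ref{apA}.\end{proof}

The next lemma is the core of the analysis. The algorithm does not need to know the windows it provides.

\begin{lemma}\label{l2}
Let $f$ be continuous on a nonempty compact set $\X\subset\B^n$, let $\Gamma$ be given by \eqref{gap}, and let $\epsilon\in[1/T,1]$. There are windows $a_j$, points $u_j\in\X$ and numbers $\omega_j\ge2$, $j=1,\dots,J$, such that for all $p\in3\B^k$ and $x\in\X$:
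\begin{enumerate}
\item[(i)] $1\le\sum_ja_j(p)\le C$;
\item[(ii)] if $a_j(p)>0$, then $\Gamma(u_j,p)\le\epsilon$;
\item[(iii)] if $a_j(p)>0$, then $\|x'-u_j'\|\le\omega_j(\Gamma(x,p)+\epsilon)$;
\item[(iv)] $J\le C\epsilon^{-k/2}$ and $\sum_j\omega_j\le C\epsilon^{-(k+1)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{apB}.\end{proof}

When $k=n$, learning the response on window $j$ costs about $\omega_j\log T$. A single $\omega_j$ can be of order $1/\epsilon$, but (iv) shows that only $\mathcal O(\epsilon^{-(k-1)/2})$ windows can be that expensive.

\subsection{Dynamic Regret for Convex $f_t$}
Let $m:=\min\{k,n-1\}$ and
\[
\Rc:=\min\Big\{\sqrt{T(1+P)},\ \ T^{\frac{m+2}{m+4}}+V^{\frac2{m+6}}T^{\frac{m+4}{m+6}}\Big\}.
\]
\begin{theorem}\label{t1}
Consider instances with budgets $(P,V)$ that satisfy Assumptions \ref{a1} and \ref{a2}.
\begin{enumerate}
\item[(i)] On every such instance, PMG has $\E\Reg\le C\sqrt{\log T}\,\Rc$.
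\item[(ii)] For all $n,k,T,P,V$, every randomized algorithm has $\E\Reg\ge c\,\Rc$ on some such instance. The regularizers can be indicators of boxes, all disclosed in advance.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{apC} and \ref{apD}.\end{proof}

\textit{Remark 1:} For a fixed loss, path variation beyond $T^{m/(m+4)}$ has no further effect on the rate. For $n=1$ the second term of $\Rc$ is $\sqrt T+V^{1/3}T^{2/3}$, the rate without any regularizer \cite{bgz}. For $n\ge2$, arbitrary regularizers have a polynomial cost.

\subsection{Dynamic Regret for Strongly Convex $f_t$}
Let
\[
\Rs:=1+\min\Big\{T^{1/3}P^{2/3},\ \ T^{\frac k{k+2}}+V^{\frac2{k+4}}T^{\frac{k+2}{k+4}}\Big\}.
\]
\begin{theorem}\label{t2}
Consider instances with budgets $(P,V)$ that satisfy Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
\item[(i)] On every such instance, PMG has $\E\Reg\le C\log T\cdot\Rs$.
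\item[(ii)] For all $n,k,T,P,V,\mu$, every randomized algorithm has $\E\Reg\ge c\,\Rs$ on some such instance. The regularizers can be linear functions restricted to boxes, all disclosed in advance.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{apC} and \ref{apD}.\end{proof}

\textit{Remark 2:} PMG also adapts to the extended path variation. Suppose predictable comparators have $D_\beta(T)\le\bar D$ almost surely. Their path variation on $[2^j,2^{j+1})$ is at most $2^{-j\beta}\bar D$. Summing Lemma~\ref{l5} over these intervals bounds the expected regret against them by $\tilde{\mathcal O}(\sqrt{T+T^{1-\beta}\bar D})$, and by $\tilde{\mathcal O}(1+T^{(1-2\beta)_+/3}\bar D^{2/3})$ under Assumption~\ref{a3}. Neither $\beta$ nor $\bar D$ has to be known.

\subsection{Dynamic Regret with an Exact Oracle}
The preceding lower bounds use noise. An \emph{exact oracle} returns $f_t(x_t)$ and some $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le1$. For a fixed loss, this improves the exponents in fixed dimension but not in high dimension.

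\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, with $V=0$ and an exact oracle.
\begin{enumerate}
\item[(i)] If $n\ge k+100T\log T$, the minimax expected regret is at least $c\,\Rc/\sqrt{\log T}$. Under Assumption~\ref{a3} it is at least $c\,\Rs/\log T$. Both bounds hold with weighted $\ell_1$ regularizers.
\item[(ii)] If $k=n\ge3$ and $P=2T$, the minimax expected regret lies between $cT^{1-2/n}$ and $48T^{1-2/n}$, with or without Assumption~\ref{a3}. Kelley's cutting-plane method \cite{kelley} attains the upper bound.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{apE}.\end{proof}

\textit{Remark 3:} With $k=P=1$, part (i) gives regret at least $cT^{1/3}/\log T$ for a fixed strongly convex loss. Hence the bound $\mathcal O(\log T(1+T^{-\beta}D_\beta(T)))$ of \cite[Theorem 2]{hou} cannot hold with a constant independent of $T$ and $n$. In the notation of that paper, the hidden constant contains $1/\delta$, and the requirement $\gamma\delta<1$ forces $1/\delta>2T^{1-\beta}D_\beta(T)/(\mu R)$.

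\section{Examples}\label{s4}
The following are direct evaluations of the theorems; no simulations are reported.

\textbf{Sparse classification:} Let $f$ be the expected hinge loss of an i.i.d.\ stream with features in $\B^n$, and let $g_t$ come from the current sample. Suppose that $\X$ is a box in $\B^n$ and that two of the $n\ge3$ coefficients carry $\ell_1$ weights, recomputed from past iterates by any rule. PMG has expected regret $\tilde{\mathcal O}(T^{2/3})$ against the minimizers of $f+r_t$, uniformly in $n$. Adding a fixed ridge term to $f$ and rescaling gives $\tilde{\mathcal O}(\sqrt T)$.

\textbf{Flow control:} Suppose that two rates are chosen under capacity constraints that are announced but otherwise arbitrary, so $k=n=2$. For an unknown Lipschitz convex cost of variation $V$, PMG has expected regret $\tilde{\mathcal O}(T^{3/5}+V^{2/7}T^{5/7})$ and never violates a constraint.

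\section{Conclusion}\label{s5}
For announced regularizers and noisy subgradients, the minimax dynamic regret was determined up to a logarithmic factor, for all budgets on path variation and loss variation, in both the convex and the strongly convex case. The exponents approach one as $k$ grows, which the lower bounds show to be unavoidable. Three matters remain open. The logarithmic gaps are not closed. The running time of PMG is a polynomial whose degree grows with $k$. Finally, the convex lower bound in fixed dimension uses indicator functions, so Lipschitz regularizers might permit a better rate there.

\appendices
\section{Proof of Lemma \ref{l1} and Two Basic Inequalities}\label{apA}
\begin{proof}[Proof of Lemma \ref{l1}]
Argue by induction on $t$. The points $v_i,y_t$ lie in $2\B^n$ and $\|s_t\|\le1+\sqrt{13}<5$. Thus $|\eta_i\alpha\ip{s_t}{y_t-v_i}|\le20/64<1/2$, and the weights stay positive. By \eqref{phi} their increments sum to zero, so $\sum_iw_i=N$ throughout.

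The expert with $A=0$, $\tau=t$ and $\eta=1/64$ makes the denominator in \eqref{phi} at least $1/64$. Windows are $\kappa$-Lipschitz, so $\phi_t$ is $4N\kappa$-Lipschitz. By Brouwer's theorem, the map
\[
(x',p)\mapsto\big(\prox_{r_t}(x'-p),\ \Pi_{2\B^k}(p+x'-\phi_t(p)')\big)
\]
has a fixed point in $\X'\times2\B^k$. At that point $x'-\phi_t(p)'$ is in the normal cone of $2\B^k$ at $p$, whence $\ip p{x'-\phi_t(p)'}=2\|x'-\phi_t(p)'\|$. Put $z^*=x'-p\in3\B^k$.

The maps $z\mapsto\prox_{r_t}(z)$ and $z\mapsto\prox_{r_t}(z)-z$ are nonexpansive. Therefore every $z$ within $c/(N\kappa T)$ of $z^*$ satisfies \eqref{match}, and it suffices to search a grid of polynomial size.
\end{proof}

Let $\Gamma_t$ be the function \eqref{gap} for $f_t$, and define
\[
\gamma_t:=\Gamma_t(x_t,p_t)\in[0,8],\qquad Q_t^\lambda(u):=\ip{s_t}{y_t-u}-\lambda\|y_t-u\|^2.
\]
Set $\mu=0$ when Assumption~\ref{a3} is not imposed.

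\begin{lemma}\label{l3}
For $0<\lambda\le1/6$ and $\Hc_t$-measurable $u\in\X$,
\[
F_t(x_t)-F_t(u)\le\gamma_t-\Gamma_t(u,p_t)\le\E[Q_t^\lambda(u)\mid\Hc_t]+(2\lambda-\tfrac\mu2)\|x_t-u\|^2+\tfrac1T.
\]
In particular, $\Reg\le\sum_t\gamma_t$.
\end{lemma}
\begin{proof}
By the optimality condition of the proximal step, $x_t'$ minimizes $r_t+\ip{p_t}\cdot$ over $\X'$. Hence
\[
F_t(x_t)-F_t(u)\le f_t(x_t)-f_t(u)+\ip{p_t}{u'-x_t'}=\gamma_t-\Gamma_t(u,p_t).
\]
The projection defining $x_t''$ gives $\ip{\hat p_t}{u-x_t}\ge\ip{p_t}{u'-x_t'}$. Condition \eqref{match} gives $\ip{\hat p_t}{x_t-y_t}\ge2\|x_t-y_t\|-1/T$. With $\bar g=\E[g_t\mid\Hc_t]$, it follows that
\begin{align*}
\ip{\bar g-\hat p_t}{y_t-u}&=\ip{\bar g}{x_t-u}+\ip{\hat p_t}{u-x_t}+\ip{\hat p_t-\bar g}{x_t-y_t}\\
&\ge\gamma_t-\Gamma_t(u,p_t)+\tfrac\mu2\|x_t-u\|^2+\|x_t-y_t\|-\tfrac1T.
\end{align*}
Since $\|x_t-y_t\|\le3$ and $\lambda\le1/6$, one also has $\lambda\|y_t-u\|^2\le2\lambda\|x_t-u\|^2+\|x_t-y_t\|$. Subtracting proves the claim.
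\end{proof}

\begin{lemma}\label{l4}
Let $L:=128(\log N+\log(1+T)+1)\le C\log T$. On every sample path, for every window $a$, time interval $I$, $u\in2\B^n$ and $\lambda\in(0,1]$,
\[
\sum_{t\in I}a(p_t)Q_t^\lambda(u)\le L/\lambda.
\]
\end{lemma}
\begin{proof}
If $\lambda\le1/T$, the sum is at most $20T\le L/\lambda$. Otherwise take the expert with window $a$, starting time $\min I$ and rate $\eta\in[\lambda/128,\lambda/64]$. Let $v_t$ be its point before round $t$ and $S_t$ its counter after round $t$. Put $\alpha_t=a(p_t)$ and
\[
\varphi_t(v)=\alpha_t\big(\ip{s_t}v+25\eta\|v-y_t\|^2\big).
\]
The expert's weight never exceeds $N$. The inequalities $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$ and $\alpha_t^2\le\alpha_t$ thus give
\[
\sum_{t\in I}\big(\varphi_t(y_t)-\varphi_t(v_t)\big)\le(\log N)/\eta.
\]
The function $\varphi_t$ is $50\eta\alpha_t$-strongly convex, with gradients of norm at most $9\alpha_t$ on $2\B^n$. The update of $v_t$ is a projected gradient step on $\varphi_t$ of size $1/(50\eta S_t)$, so
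\[
\varphi_t(v_t)-\varphi_t(u)\le25\eta\big(S_{t-1}\|v_t-u\|^2-S_t\|v_{t+1}-u\|^2\big)+\frac{\alpha_t}{\eta S_t}.
\]
The sum over $I$ is at most $100\eta+\eta^{-1}\log(1+T)$, and $100\eta\le1/\eta$. Add the two bounds, and note that $\alpha_tQ_t^\lambda(u)\le\varphi_t(y_t)-\varphi_t(u)$ because $25\eta\le\lambda$.
\end{proof}

\section{Proof of Lemma \ref{l2}}\label{apB}
John's theorem \cite{ball} is used in the following form. Every convex body in $\R^k$ contains an ellipsoid whose dilation by $k$ about its center contains the body. For an origin-symmetric body, the ellipsoid is centered at the origin and $\sqrt k$ suffices.

\textit{Step 1: Local regions.} The function $\psi$ is convex and $1$-Lipschitz on $\R^k$. Let $\Psi=\psi+\frac12\|\cdot\|^2$ and
\[
M(p):=\{v:\Psi(p+v)+\Psi(p-v)-2\Psi(p)\le\epsilon\}.
\]
The second difference lies between $\|v\|^2$ and $2\|v\|+\|v\|^2$. So $M(p)$ is a symmetric convex body with $\frac\epsilon3\B^k\subset M(p)\subset\sqrt\epsilon\,\B^k$.

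Choose $\xi_p\in\partial\Psi(p)$ and put $\Delta_p(v)=\Psi(p+v)-\Psi(p)-\ip{\xi_p}v\ge0$. Then $\Delta_p\le\epsilon$ on $M(p)$, and by convexity $\Delta_p\le\epsilon/2$ on $\frac12M(p)$. For $h,v\in\frac14M(p)$, the second difference of $\Psi$ at $p+h$ in direction $v$ equals $\Delta_p(h+v)+\Delta_p(h-v)-2\Delta_p(h)\le\epsilon$. Thus $q-p\in\frac14M(p)$ implies $\frac14M(p)\subset M(q)$. If $q-p\in\frac1{16}M(p)$, this gives $p-q\in\frac14M(q)$, and the roles of $p$ and $q$ can be exchanged. Hence
\begin{equation}\label{slow}
q-p\in\tfrac1{16}M(p)\quad\Longrightarrow\quad\tfrac14M(p)\subset M(q)\subset4M(p).
\end{equation}

\textit{Step 2: The windows.} Let $\theta=1/(2000\sqrt k)$. Take a maximal family $p_1,\dots,p_J\in3\B^k$ for which the sets $p_j+\theta M_j$ are disjoint, where $M_j=M(p_j)$. It is finite by volume. For any $p\in3\B^k$, the set $p+\theta M(p)$ meets some $p_j+\theta M_j$ at a point $q$. By \eqref{slow}, $M(p)\subset4M(q)\subset16M_j$, so $p\in p_j+17\theta M_j$.

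John's theorem gives a matrix $A_j$ with
\[
\{v:\|A_jv\|\le48\}\subset M_j\subset\{v:\|A_jv\|\le48\sqrt k\}.
\]
In particular $\|A_j\|\le144\sqrt k/\epsilon\le\kappa$. Let $a_j$ be the window of the net points $(A,o)$ nearest to $(A_j,p_j)$. For $p\in3\B^k$,
\[
\|A(p-o)-A_j(p-p_j)\|\le\tfrac6{24}+\tfrac14=\tfrac12.
\]
If $p\in p_j+17\theta M_j$, then $\|A_j(p-p_j)\|\le1/2$ and so $a_j(p)=1$. If $a_j(p)>0$, then $\|A_j(p-p_j)\|\le3$ and so $p\in p_j+\frac1{16}M_j$. In the latter case, \eqref{slow} shows that $p_j+\theta M_j$ lies in $p+M(p)$ and has volume at least $(\theta/4)^k\vol M(p)$. By disjointness, at most $(4/\theta)^k$ of the windows are positive at $p$. This proves (i).

\textit{Step 3: The points.} Let $u_j$ attain the maximum defining $\psi(p_j)$. For $v\in M_j$,
\[
\Gamma(u_j,p_j+v)+\Gamma(u_j,p_j-v)=\psi(p_j+v)+\psi(p_j-v)-2\psi(p_j)\le\epsilon.
\]
Hence $\Gamma(u_j,\cdot)\le\epsilon$ on $p_j+M_j$, which proves (ii). If $a_j(p)>0$ and $v\in\frac12M_j$, then
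\[
\ip v{x'-u_j'}=\Gamma(x,p)+\Gamma(u_j,p+v)-\Gamma(x,p+v)-\Gamma(u_j,p)\le\Gamma(x,p)+\epsilon.
\]
Let $\rho_j\le\sqrt\epsilon$ be the largest radius with $\rho_j\B^k\subset M_j$. Then (iii) holds with $\omega_j=2/\rho_j\ge2$. Since $J\le\sqrt\epsilon\sum_j1/\rho_j$, part (iv) follows from
\begin{equation}\label{count}
\sum_j1/\rho_j\le C\epsilon^{-(k+1)/2},
\end{equation}
which is proved in the remaining two steps.

\textit{Step 4: Dual regions.} Consider the $\epsilon$-subdifferential
\[
U_j:=\{\xi:\Psi(q)\ge\Psi(p_j)+\ip\xi{q-p_j}-\epsilon\ \text{ for all }q\}.
\]
It is closed and convex. Testing with $\|q-p_j\|=1$ shows that $U_j\subset6\B^k$.

Let $v$ be a boundary point of $M_j$. Then $\Delta_{p_j}(v)+\Delta_{p_j}(-v)=\epsilon$, so after a change of sign $\Delta_{p_j}(v)\ge\epsilon/2$. By nonnegativity and convexity, $\Delta_{p_j}(sv)+\epsilon\ge s\epsilon/2$ for all $s\in\R$. The Hahn--Banach theorem, with the convex majorant $\Delta_{p_j}+\epsilon$, gives $\zeta$ with $\ip\zeta v=\epsilon/2$ and $\ip\zeta\cdot\le\Delta_{p_j}+\epsilon$. Both $\xi_{p_j}$ and $\xi_{p_j}+\zeta$ belong to $U_j$. Thus $\ip\cdot v$ oscillates by at least $\epsilon/2$ on $U_j$ for every boundary point $v$ of $M_j$. In particular, $U_j$ has nonempty interior.

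By John's theorem, $b_j+H_j\B^k\subset U_j\subset b_j+kH_j\B^k$ for some $b_j$ and some symmetric positive definite $H_j$. The oscillation bound gives $2k\|H_jv\|\ge\epsilon/2$ on the boundary of $M_j$, so $\frac\epsilon{4k}H_j^{-1}\B^k\subset M_j$. With $E_j:=b_j+\frac12H_j\B^k$, it follows that
\begin{equation}\label{polar}
\vol E_j\cdot\vol M_j\ge c\epsilon^k,\qquad\|H_j\|\ge\frac{\epsilon}{4k\rho_j}.
\end{equation}

\textit{Step 5: Double counting.} Fix $\xi\in\bigcup_jE_j$ and let
\[
\Theta(q)=\Psi(q)-\ip\xi q-\min_{\tilde q}\{\Psi(\tilde q)-\ip\xi{\tilde q}\}.
\]
If $\xi\in E_j$, then $\xi\in U_j$ and so $\Theta(p_j)\le\epsilon$. For $v\in M_j$ this gives $\Theta(p_j+v)+\Theta(p_j-v)\le3\epsilon$. Hence $p_j+M_j\subset\{\Theta\le3\epsilon\}$.

By strong convexity, this sublevel set lies in a ball of radius $\sqrt{6\epsilon}$. It also lies in a thin slab. Among the indices with $\xi\in E_j$, let $l$ maximize $\|H_j\|$, and let $e$ be a unit top eigenvector of $H_l$. Both points $\xi\pm\frac12\|H_l\|e$ belong to $U_l$. Therefore, if $\Theta(q)\le3\epsilon$,
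\[
\tfrac12\|H_l\|\,|\ip e{q-p_l}|\le\Theta(q)-\Theta(p_l)+\epsilon\le4\epsilon.
\]
So $\vol\{\Theta\le3\epsilon\}\le C\epsilon^{(k+1)/2}/\|H_l\|$. Disjointness of the sets $p_j+\theta M_j$ now yields
\[
\sum_{j:\,\xi\in E_j}\|H_j\|\vol M_j\le C\epsilon^{(k+1)/2}.
\]
Integrating over $\xi\in6\B^k$ and using \eqref{polar} gives $\epsilon^{k+1}\sum_j1/\rho_j\le C\epsilon^{(k+1)/2}$, which is \eqref{count}.\hfill$\blacksquare$

\section{Proof of the Upper Bounds in Theorems \ref{t1} and \ref{t2}}\label{apC}
\subsection{The bounds that do not involve $P$}
Fix $\epsilon\in[1/T,1]$. Split the horizon greedily into at most $1+V/\epsilon$ deterministic intervals, within each of which the loss variation is at most $\epsilon$. On one such interval $I$, apply Lemma~\ref{l2} to its first loss. Then $|\Gamma_t-\Gamma|\le2\epsilon$ for $t\in I$. Whenever $a_j(p_t)>0$, Lemmas~\ref{l2}(ii) and \ref{l3} give, for $0<\lambda_j\le1/6$,
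\begin{equation}\label{local}
\gamma_t\le\E[Q_t^{\lambda_j}(u_j)\mid\Hc_t]+4\epsilon+(2\lambda_j-\tfrac\mu2)\|x_t-u_j\|^2.
\end{equation}
Choose $\lambda_j$ as follows.
\begin{itemize}
\item In the strongly convex case, take $\lambda_j=\mu/6$. The last term of \eqref{local} is nonpositive.
\item In the convex case with $k<n$, take $\lambda_j=\epsilon/8$. The last term is at most $\epsilon$.
\item In the convex case with $k=n$, take $\lambda_j=1/(8\omega_j)$. By Lemma~\ref{l2}(iii), the last term is at most $4\lambda_j\|x_t-u_j\|\le(\gamma_t+3\epsilon)/2$.
\end{itemize}
In each case, $\gamma_t\le2\E[Q_t^{\lambda_j}(u_j)\mid\Hc_t]+12\epsilon$ whenever $a_j(p_t)>0$. Moreover, Lemma~\ref{l2}(iv) gives $\sum_j1/\lambda_j\le C\epsilon^{-\nu}$, with $\nu=k/2$ in the first case and $\nu=m/2+1$ in the other two.

Multiply by the $\Hc_t$-measurable number $a_j(p_t)$, sum over $j$ and $t\in I$, and take expectations. Since $\gamma_t\ge0$, Lemmas~\ref{l2}(i) and \ref{l4} yield $\E\sum_{t\in I}\gamma_t\le C\epsilon|I|+CL\epsilon^{-\nu}$. Summing over the intervals,
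\[
\E\Reg\le C\epsilon T+CL(1+V/\epsilon)\epsilon^{-\nu}.
\]
Take $\epsilon=(L/T)^{1/(\nu+1)}+(VL/T)^{1/(\nu+2)}\ge1/T$. If $\epsilon\le1$, the right side is at most $C\epsilon T$. If $\epsilon>1$, then $\E\Reg\le8T\le8\epsilon T$. Substituting $\nu$ gives the second terms in the minima defining $\Rc$ and $\Rs$. The powers of $L$ are at most $1/2$ and $1$, respectively.

\subsection{The bounds in terms of $P$}
The first terms follow by applying the next lemma to the minimizers on the whole horizon. Its proof adapts the idea of \cite{wang26}.

\begin{lemma}\label{l5}
Let $I$ be a fixed interval, and let $u_t\in\X$ be predictable, with path variation on $I$ at most $P$ almost surely. Then $\E\sum_{t\in I}(F_t(x_t)-F_t(u_t))$ is at most $C\sqrt{L|I|(1+P)}$. Under Assumption~\ref{a3} it is at most $CL(1+|I|^{1/3}P^{2/3})$.
\end{lemma}
\begin{proof}
One may assume $P\le2|I|$. Fix a sample path and $h\in(0,1]$. Split $I$ into at most $1+P/h$ intervals $[t_0,t_1]$, each of internal path variation $\pi\le h$. If $\pi=0$, put $\tilde u_t=u_t$. Otherwise draw $\tau\in(t_0,t_1]$ with probability $\|u_\tau-u_{\tau-1}\|/\pi$ and put
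\[
\tilde u_t=u_{t_0}+\mathbf 1\{t\ge\tau\}\,\pi\frac{u_\tau-u_{\tau-1}}{\|u_\tau-u_{\tau-1}\|}\in2\B^n.
\]
This sequence has mean $u_t$, variance at most $h^2$, and at most two constant pieces. Apply Lemma~\ref{l4} with $a\equiv1$ to each piece and average over $\tau$. This gives
\[
\sum_{t\in I}Q_t^\lambda(u_t)\le2(1+P/h)L/\lambda+\lambda h^2|I|.
\]
Now take expectations and use Lemma~\ref{l3}. In the convex case, $h=1$ gives the bound $2(1+P)L/\lambda+9\lambda|I|+1$. Take $\lambda=\sqrt{(1+P)L/|I|}$ if this is at most $1/6$, and otherwise use the bound $8|I|$. In the strongly convex case, take $\lambda=\mu/6$ and $h=(P/(2|I|))^{1/3}$, letting $h\downarrow0$ if $P=0$.
\end{proof}

\section{Proof of the Lower Bounds in Theorems \ref{t1} and \ref{t2}}\label{apD}
In the instances below, the radius of the domain, the Lipschitz constants and $\|g_t\|$ are at most some $C_0\ge1$ that depends only on $k$. Replacing $F_t(x)$ by $C_0^{-2}F_t(C_0x)$ restores the normalization. It preserves strong convexity and both budgets, and it divides the regret by $C_0^2$. Unused coordinates are fixed at zero. The instances contain random signs and meet the budgets for every realization, so it suffices to bound the regret averaged over the signs.

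\textit{Blocks.} Let $K\ge4$ be a sufficiently large constant depending on $k$. Put $\vartheta=(\Rc/T)^2$ in the convex case and $\vartheta=(\Rs-1)/T$ in the strongly convex case. In both cases $\vartheta\le3$. Split time into $b=\lceil T/\ell\rceil$ blocks of length at most
\[
\ell=\min\{T,\lceil K/\vartheta\rceil\},
\]
where $\ell=T$ if $\vartheta=0$. In the two cases, respectively,
\begin{equation}\label{target}
T/\sqrt\ell\ge c\,\Rc,\qquad T/\ell\ge c\,\Rs.
\end{equation}
The objective will be constant within each block, so both budgets hold if $b=1$. If $b\ge2$, then $K/\vartheta\le\ell<T$ and $b\le2T/\ell$. This implies
\begin{align}
b&\le\tfrac8K\min\{P,\ \ell^{m/4}\max(1,V\sqrt\ell)\}&&\text{(convex)},\label{bc}\\
b&\le\tfrac8K\min\{P\sqrt\ell,\ \ell^{k/2}\max(1,V\ell)\}&&\text{(strongly convex)}.\label{bs}
\end{align}
For \eqref{bc}, use $1<T/\ell\le(1+P)/K$, which forces $P\ge1$, and $\ell\ge\frac K4\min\{T^{4/(m+4)},(T/V)^{4/(m+6)}\}$. For \eqref{bs}, use $\ell\ge K(T/P)^{2/3}$ and $\ell\ge\frac K2\min\{T^{2/(k+2)},(T/V)^{2/(k+4)}\}$.

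\textit{Grids and signs.} The grid $h\mathbb Z^d\cap[0,1]^d$ has at least $\max\{1,h^{-d}\}$ points. They can be listed so that consecutive points are at distance $h$. Sweep this list back and forth, spending one block at each point of each sweep. At the start of each sweep, draw independent uniform signs $\sigma_q$ for all grid points $q$. The signs are redrawn at most $\lfloor bh^d\rfloor$ times.

Put $\delta=1/(8\sqrt\ell)$. In both constructions, the points of finite cost in the block at $q$ form a segment with a parameter $v\in[-\bar v,\bar v]$. The learner may be assumed to play on this segment. There the gradient of the loss depends on the signs only through an additive term $\delta\sigma_q$ in one coordinate. The oracle replaces this term by a fresh $\pm1$ variable of mean $\delta\sigma_q$.

The learner's information about the current $\sigma_q$ therefore consists of at most $\ell$ such variables. The two possible laws of one variable have Kullback--Leibler divergence at most $4\delta^2$. By Pinsker's inequality, the two laws of the observations are within total variation $\sqrt{2\ell\delta^2}\le1/2$. Hence, in every round,
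\begin{equation}\label{test}
\E[\sigma_qv_t]\ge-\bar v/2.
\end{equation}

\textit{The convex case.} Take $d=m$ and $h=3\sqrt\delta$. For $(z,v)\in[0,1]^m\times[-1,1]$, define
\[
f(z,v)=\max_q\Big\{\tfrac12\|z\|^2-\tfrac12\|z-q\|^2+\delta\sigma_qv\Big\}.
\]
This is a maximum of affine functions. In the block at $q$, let $r_t$ be the indicator of $\{z=q\}$, which is allowed because $m\le k$. Since $h^2/2>2\delta$, only the piece indexed by $q$ is active on that set, and the gradient is $(q,\delta\sigma_q)$. The regret in a round is $\delta(1+\sigma_qv_t)$, whose mean is at least $\delta/2$ by \eqref{test}. By \eqref{target}, the total is at least $c\,\Rc$.

The minimizers move by at most $(h+2)b$ in total, and the loss variation is at most $2\delta\lfloor bh^m\rfloor$. As $h^m\le C\ell^{-m/4}$, inequality \eqref{bc} shows that these are at most $P$ and $V$ when $K$ is large. Indeed, if $V\sqrt\ell\le1$, then $bh^m<1$, and otherwise $2\delta bh^m\le CV/K$.

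\textit{The strongly convex case.} Take $d=k$ and $h=5\delta$. For $z\in[-\delta,1+\delta]^k$, define
\begin{equation}\label{bump}
f(z)=\|z\|^2-\min_q\Big\{\tfrac12\|z-q\|^2-\delta\sigma_q(z_1-q_1)\Big\}.
\end{equation}
This is $\frac12\|z\|^2$ plus a maximum of affine functions, so it is $1$-strongly convex. In the block at $q$, let $r_t(z)=-2q_1z_1$ on the segment $\{q+ve_1:|v|\le\delta\}$, and $+\infty$ elsewhere.

On this segment the term indexed by $q$ in \eqref{bump} is at most $3\delta^2/2$, and every other term is at least $4\delta^2$. So the gradient is $z+q+\delta\sigma_qe_1$, and the regret in a round is $(\sigma_qv_t+\delta)^2/2$. By \eqref{test} and Jensen's inequality, its mean is at least $\delta^2/8$. By \eqref{target}, the total is at least $c\,\Rs$.

The minimizers move by at most $7\delta b$ in total. Every point of the domain is within $C\delta$ of the grid, so the minimum in \eqref{bump} lies in $[-\delta^2/2,C\delta^2]$. The loss variation is thus at most $C\delta^2\lfloor bh^k\rfloor$. As $h^k\le C\ell^{-k/2}$, inequality \eqref{bs} gives both budgets when $K$ is large, in the same way as above.\hfill$\blacksquare$

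\section{Proof of Theorem \ref{t3}}\label{apE}
\textit{Part (i).} The construction attaches a function of Nemirovski--Yudin type \cite{ny} to each grid point and counts information, in the spirit of \cite{bgp}. Use the scaling and the numbers $\ell,b$ of Appendix~\ref{apD}, with $V=0$ and $m=k$. Put $d=\ell\lceil40\log T\rceil$, so that $bd\le100T\log T$. Let $(\mu_0,\chi)=(0,d^{-1/2})$ in the convex case and $(\mu_0,\chi)=(1,1/d)$ in the strongly convex case.

By \eqref{bc} and \eqref{bs}, the grid in $[0,1]^k$ with $h=\sqrt{2\chi}$ has at least $b$ points when $K$ is large. Let $q^1,\dots,q^b$ be the first $b$ points of its list. Draw independent uniform vectors $\sigma_j\in\{\pm1\}^d$. For $z\in[0,1]^k$ and $v=(v_1,\dots,v_b)\in\B^{bd}$, define
\[
f(z,v)=\tfrac{\mu_0}2(\|z\|^2+\|v\|^2)-2\sum_{l=1}^kz_l+\max_{j\le b,\ i\le d}\Big\{\tfrac12\|z\|^2-\tfrac12\|z-q^j\|^2+\sigma_{ji}v_{ji}\Big\}.
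\]
In block $j$, use $r_t(z)=\sum_l(2-(1+\mu_0)q_l^j)|z_l|$. Up to an additive constant,
\begin{align*}
F_t(z,v)&=\tfrac{1+\mu_0}2\|z-q^j\|^2+\tfrac{\mu_0}2\|v\|^2+\max_{l,i}\big\{\sigma_{li}v_{li}-\tfrac12\|z-q^l\|^2\big\}\\
&\ge\tfrac{\mu_0}2\|v_j\|^2+\ip{\sigma_j}{v_j}/d.
\end{align*}
The last expression is minimized over the unit ball at $v_j=-\chi\sigma_j$, with value $-\chi$ or $-\chi/2$ in the two cases. Equality holds there if $z=q^j$ and the other blocks of $v$ vanish, because $h^2/2=\chi$. This point therefore minimizes $F_t$. Consecutive minimizers are within $C$, or $C/\sqrt\ell$, of each other, so \eqref{bc} and \eqref{bs} give the path budget.

Let the oracle use the first maximizing piece in a fixed order. Its answer is determined by the query and a triple $(j,i,\sigma_{ji})$, which takes at most $2bd$ values. Fix the learner's internal randomness and let $Y$ be the list of the $T$ triples. Put $\hat\sigma_j=\E[\sigma_j\mid Y]$ and $\zeta_j=\E\|\hat\sigma_j\|^2/d\in[0,1]$. Write $\mathrm I$ for mutual information. Pinsker's inequality and independence of the signs give
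\[
d\sum_j\zeta_j\le2\sum_{j,i}\mathrm I(\sigma_{ji};Y)\le2\,\mathrm I(\sigma;Y)\le2T\log(2bd)\le20T\log T.
\]
Hence $\ell\sum_j\zeta_j\le T/2$.

Every action is a function of $Y$, so in expectation $\sigma_j$ may be replaced by $\hat\sigma_j$ in the lower bound on $F_t$. The expectation of that bound is then at least $-\chi\sqrt{\zeta_j}$ or $-\chi\zeta_j/2$ in the two cases. In both, each round of block $j$ has expected regret at least $\chi(1-\zeta_j)/2$. The total is at least $\chi T/4$, and \eqref{target} proves (i).

\textit{Part (ii).} For the lower bound, use \eqref{bump} and its regularizers with $h=5\delta=T^{-1/n}$, and spend one round at each of $T$ distinct grid points. An exact answer on the feasible segment depends only on the current sign. That sign is thus independent of the current action, and each round has expected regret at least $\delta^2/2$.

For the upper bound, let $x_1$ minimize $r_1(x')$ over $\X$. For $t\ge2$, let $x_t$ minimize $\hat f_t+r_t$, where $\hat f_t(x)=\max_{s<t}\{f(x_s)+\ip{g_s}{x-x_s}\}\le f(x)$. Put $z_t=x_t+g_t\in2\B^n$. For every $s<t$,
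\[
F_t(x_t)-\min F_t\le f(x_t)-\hat f_t(x_t)\le\ip{g_t-g_s}{x_t-x_s}\le\tfrac14\|z_t-z_s\|^2.
\]
The rest is a packing argument like Dudley's \cite{dudley}. Every round has regret at most $4$. For $0<\epsilon\le4$, the rounds with regret at least $\epsilon$ have $2\sqrt\epsilon$-separated points $z_t$, so there are at most $(1+2/\sqrt\epsilon)^n\le(4/\sqrt\epsilon)^n$ of them. The $i$-th largest regret is therefore at most $16i^{-2/n}$. For $n\ge3$, the sum is at most $48T^{1-2/n}$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{comid} J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, ``Composite objective mirror descent,'' in \emph{COLT}, 2010.
\bibitem{hou} R. Hou, X. Li, and Y. Shi, ``Dynamic regret for online composite optimization,'' arXiv:2303.12989, 2023.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.
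\bibitem{zhao} Y. Zhao, S. Qiu, and J. Liu, ``Proximal online gradient is optimum for dynamic regret,'' arXiv:1810.03594, 2018.
\bibitem{ader} L. Zhang, S. Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{NeurIPS}, 2018.
\bibitem{bw21} D. Baby and Y.-X. Wang, ``Optimal dynamic regret in exp-concave online learning,'' in \emph{COLT}, 2021.
\bibitem{bw22} D. Baby and Y.-X. Wang, ``Optimal dynamic regret in proper online learning with strongly convex losses and beyond,'' in \emph{AISTATS}, 2022.
\bibitem{wang26} Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, ``From switching to dynamic regret: A simple reduction via unbiased random sequences,'' arXiv:2609.20968, 2026.
\bibitem{bgz} O. Besbes, Y. Gur, and A. Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol. 63, 2015.
\bibitem{sim} A. Simonetto, E. Dall'Anese, J. Monteil, and A. Bernstein, ``Personalized optimization with user's feedback,'' \emph{Automatica}, 2021; arXiv:1905.00775.
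\bibitem{hm} E. Hazan and N. Megiddo, ``Online learning with prior knowledge,'' in \emph{COLT}, 2007.
\bibitem{bron} E. M. Bronshtein, ``$\varepsilon$-entropy of convex sets and functions,'' \emph{Siberian Math. J.}, vol. 17, 1976.
\bibitem{fish} M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng, ``Full swap regret and discretized calibration,'' in \emph{ALT}, 2025; arXiv:2502.09332.
\bibitem{bm} A. Blum and Y. Mansour, ``From external to internal regret,'' \emph{J. Mach. Learn. Res.}, vol. 8, 2007.
\bibitem{kf} S. Kakade and D. Foster, ``Deterministic calibration and Nash equilibrium,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{metagrad} T. van Erven and W. Koolen, ``MetaGrad: Multiple learning rates in online learning,'' in \emph{NeurIPS}, 2016.
\bibitem{maler} G. Wang, S. Lu, and L. Zhang, ``Adaptivity and optimality: A universal algorithm for online convex optimization,'' in \emph{UAI}, 2019.
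\bibitem{co} A. Cutkosky and F. Orabona, ``Black-box reductions for parameter-free online learning in Banach spaces,'' in \emph{COLT}, 2018.
\bibitem{elr} G. Ewald, D. G. Larman, and C. A. Rogers, ``The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space,'' \emph{Mathematika}, vol. 17, 1970.
\bibitem{bl} I. B\'ar\'any and D. G. Larman, ``Convex bodies, economic cap coverings, random polytopes,'' \emph{Mathematika}, vol. 35, 1988.
\bibitem{aafm} R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, ``Optimal bound on the combinatorial complexity of approximating polytopes,'' \emph{ACM Trans. Algorithms}, vol. 18, 2022.
\bibitem{kelley} J. E. Kelley, ``The cutting-plane method for solving convex programs,'' \emph{J. SIAM}, vol. 8, 1960.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
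\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{bgp} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
\end{thebibliography}
\end{document}
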